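# Holding Every Bounded Searcher to a Near Draw: Quasi-Polynomial Play on Random Game Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A program that cannot search to the end of a game usually faces an opponent who cannot either, and who searches in secret wherever he likes. Baum and Smith asked how such imperfect players should play, and answered with a heuristic. We give a program with a guarantee.

The game tree is random. Each position has an observable type from a finite set $S$, and the types of its $b$ children are drawn from an arbitrary distribution that depends only on its own type. Play lasts $d$ plies. The opponent may expand $k$ nodes of his choice and has unlimited computing power. Put $n=kbd/\epsilon$. Our program plays a whole game in $n^{O(\log d)}$ steps, after training from a simulator for about $|S|$ times as long. With high probability over the training, its expected score in a two-game match with colors reversed is at most $2\epsilon$ below even, against every such opponent.

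The program is allowed more expansions than its opponent. For each fixed $c$, polynomially many expansions, $n^{O(c)}$, suffice if the computation is raised to $n^{O(cd^{1/c})}$. The main device is a search that stops at a secret random time and reports a running average of its earlier opinions.

## 1 Introduction

Most of the theory of game tree search concerns the minimax value. That is the right number for players who can see to the end of the game, and finding it takes exponentially many expansions even on very simple random trees [15, 20]. Baum and Smith [1] argued that it is the wrong number for everyone else. A position is worth what the actual players will make of it, helped by the searches they will perform when they get there. They called the resulting recursion *best play for imperfect players* (BPIP). To make it computable they replaced the future searches by a fixed statistical model, and they proved no bound on how well the resulting program plays.

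What should such a bound say? Allow each of two players $k$ node expansions per game, and let them play two games with colors reversed. This match is symmetric, so by the minimax theorem best play guarantees exactly an even expected score against all comers. But the match is a game of imperfect information. Neither player knows where the other has looked, and every move is evidence about what the mover has seen. Solving it directly takes time exponential in both $k$ and the length $d$ of the game. We ask for a fast program with nearly the same guarantee, and in return we let it expand more nodes than its opponent.

Two familiar designs fail this test unless they are given exponential time. One is full width search. The other is any search that ends by choosing the move with the best expected minimax value. Appendix A gives examples.

We show that quasi-polynomial time suffices whenever the tree is generated by a branching process with finitely many observable types. The types play the role of the bins in a trained evaluation function. Training time is nearly proportional to their number, and playing time does not depend on it.

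The program has three parts. First, it cuts the remaining plies into an upper and a lower portion. The upper search regards an entire lower search as a single leaf, and a trained table gives the distribution of the opinion that this leaf would return. Applied recursively, this is a many-stage form of the two-stage search in [1, §11]. Second, a relevance measure picks out polynomially many things to look at, after which no $k$ further looks would change the program's opinion much.

These two parts alone are circular. To value a position we must predict how we shall play from it. To predict that, we search. The search changes what we know, hence how we shall play, hence the quantity we were predicting. Nor can we safely forget what we found, since our move may already have betrayed it to the opponent.

The third part breaks the circle without finding a fixed point. The program revises its opinion many times, stops after a secret random number of revisions, and reports a running average. It then plays using everything that search has learned. We prove that the reported number is a fair price for the position, even against an opponent who is told the number and may search before deciding whether to accept it. Errors in such prices only add when searches are stacked, and this is what lets the recursion run.

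### 1.1 Relation to earlier work

Decision theoretic control of search was developed by Russell and Wefald [19] and Baum and Smith [1]; see [5, 8] for hardness results and later theory. That work mainly asks which computations best serve one impending decision. It gives no guarantee for a whole game against another searcher.

Sparse sampling [11] plans in stochastic games in time exponential in the horizon, for players who cannot see the actual future. Pla et al. study a single agent who does see it, at full width to a fixed depth. They show that exact planning is NP-hard at depth two [17], and give a polynomial time approximation scheme for each fixed depth [18]. They approximate the optimum at equal lookahead, which we do not. Our setting has two players and private, selective search of any depth. Kroer and Sandholm [12] exploit opponents whose lookahead rule is known. In prover-estimator debate [4], online learning produces estimates that a bounded adversary cannot fault, but the estimator is built from one given adversary. We know of no earlier algorithm that meets the match guarantee in time subexponential in both $k$ and $d$.

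Our tools have their own history. The Search Lemma of §4 is a variant of known results. It combines the hybrid argument of O'Donnell, Saks, Schramm and Servedio [14] with regularity by noisy influences [9], as in the decision tree algorithms of [2]; see also [3]. Calibrated forecasting of arbitrary sequences is due to Foster and Vohra [6]. We use random rounding as in [10], and a running average as in [13]. Perdomo [16] makes predictions that affect their own outcomes by choosing a random round of an online forecaster, which is the closest antecedent of §6. The binomial tradeoff in §7 is the one familiar from checkpointing [7]. What we add is a notion of safe valuation that survives both stacking and compression of searches, and the resulting theorem.

### 1.2 Plan of the paper

§2 states the model and the theorem. §3 defines what it means for a valuation to be safe. §4 says which variables to read, §5 stacks one search on another, and §6 gives the secret stop. §7 assembles the program and proves the theorem. §8 lists open questions. Appendix A has the two examples, and Appendix B proves the Search Lemma.

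## 2 The model, and what we prove

**Definition.** A *game model* consists of:

- a finite set $S$ of types, each belonging to Max or to Min, and a starting type $s_0$;
- a branching factor $b\ge2$ and a length $d\ge1$;
- for each $s\in S$, a probability distribution $P_s$ on $S^b$;
- a payoff $f:S\to[0,1]$.

The game tree is drawn once, before play. Its root has type $s_0$. Each node of type $s$ and depth less than $d$ gets the types of its $b$ children from a fresh draw of $P_s$. Siblings may be correlated in any way. The owner of the current type moves. After $d$ plies Max scores $Y=f(\text{final type})$ and Min scores $1-Y$.

Both players see the moves and the types of the positions reached. The rest of the tree is hidden. At any time a player may privately *expand* a node whose type he has seen, and so learn the types of its children.

Shorter lines and smaller branching are handled by padding. Thus the ensemble of [1], a fixed tree with independent staircase distributions at its leaves, is a game model: use one type for each node and an absorbing type for each spike. Exponentially large trees often need few types. A uniform tree with independent, identically distributed win/loss leaves needs $O(d)$. A tree whose payoff depends on a sum of independent $\pm1$ edge scores needs $O(d^2)$.

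**Definition.** A *$k$-searcher* is any randomized strategy that makes at most $k$ expansions in a game.

A $k$-searcher may compute without limit. He may know the model, our program and its trained tables, but not the coins it tosses during the game. Our program needs the $P_s$ only through a simulator. We charge one step for a simulator call, an arithmetic operation, a random choice or a table lookup.

**Match Theorem.** Take any game model, any $k\ge1$ and $0<\epsilon,\delta<1$, and put $n=kbd/\epsilon$. Let $1\le c\le h$ be integers with

$$\sum_{i=0}^{c}\binom hi\ \ge\ d. \tag{1}$$

There is a randomized training algorithm, running in $|S|\,n^{O(h)}\log(2|S|/\delta)$ steps, which outputs a number $v$ and a program. The program plays either side, using at most $n^{O(c)}$ expansions and $n^{O(h)}$ steps per game. With probability at least $1-\delta$ over the training, the following holds against every $k$-searcher:

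$$\mathbf E Y\ge v-\epsilon\ \text{ if the program is Max},\qquad \mathbf E Y\le v+\epsilon\ \text{ if the program is Min}. \tag{2}$$

The expectations are over the tree and both players' coins. The constants in the exponents are absolute.

For $d\ge2$, the choice $c=h=\lceil\log_2d\rceil$ gives quasi-polynomial time. For fixed $c$, the choice $h=\lceil cd^{1/c}\rceil$ satisfies (1) and gives polynomially many expansions.

**Corollary.** Suppose (2) holds, and let $K$ be the program's bound on expansions.

1. In a two-game match with colors reversed, the program scores at least $1-2\epsilon$ out of 2 in expectation against every $k$-searcher.
2. Let $V(k_1,k_2)$ be the value of the game when Max has $k_1$ private expansions and Min has $k_2$. Then $V(k,K)-\epsilon\le v\le V(K,k)+\epsilon$.
3. In a solitaire game, where every type belongs to Max, the program's expected score is at least that of the best $k$-searcher minus $2\epsilon$.

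**Proof.** For 1, add $v-\epsilon$ and $1-v-\epsilon$. For 2, each half of (2) exhibits a strategy with $K$ expansions that bounds the corresponding value. For 3, Min never moves, so the second half of (2) says that no $k$-searcher scores more than $v+\epsilon$. QED.

## 3 Segments, forecasts and challengers

### 3.1 Independent variables

A *line* of length $j$ is a sequence $\ell=(a_1,s_1,\dots,a_j,s_j)$ of move numbers and types. Its type is $s_j$, and the empty line has type $s_0$. Give every line of length less than $d$ an independent *move list* $X_\ell\in S^b$, drawn from the distribution for its type. Playing move $a$ at $\ell$ appends $(a,X_\ell[a])$.

Call a line *real* if it can be reached in this way from the empty line. The real lines form the game tree, and expanding a node means reading its move list. Given the real tree, the other move lists are still independent with their original distributions. Our program can therefore read any $X_\ell$ at a cost of at most $d$ expansions. It follows $\ell$ down from the root, and if $\ell$ proves not to be real it draws $X_\ell$ from the simulator and remembers the result. From now on we let both players read any variables they like. This only strengthens the opponent.

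Put

$$G=\lceil 4d(k+1)/\epsilon\rceil,\qquad \Gamma=\{0,1/G,2/G,\dots,1\}.$$

Round all payoffs to $\Gamma$, changing each by at most $1/G$. For each depth $1\le j\le d$ and type $s$ we keep a *table* $\nu_{j,s}$, which is a probability distribution on $\Gamma$. The table $\nu_{d,s}$ is a single spike at the rounded payoff. The others are trained in §7. Together they form a distribution valued evaluation function.

**Definition.** A *segment* has a *span* $[i,j]$, a root line $r$ of length $i$, and a *record* $\sigma$. Its variables are the move lists $X_\ell$ of the lines extending $r$ with $i\le|\ell|<j$, and a *tip value* for each line $\ell$ extending $r$ with $|\ell|=j$. The tip value is drawn from $\nu_{j,\mathrm{type}(\ell)}$. All these variables are independent, except that those listed in the record are fixed at values given there. Play runs from $r$ to a tip, and the payoff $Y$ is the value of that tip.

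The whole game is the segment with span $[0,d]$ and empty record. We shall often use the following fact. If an algorithm reads some variables adaptively, then conditional on its coins and its answers we again have a segment, with the answers added to the record.

### 3.2 Safe forecasts

A *scheme* for a span is a randomized algorithm that is given the root type and the record, and may read variables, which it addresses relative to the root. It works in two stages. First it outputs a *forecast* $z\in\Gamma$. Then, if asked, it plays a specified side of the segment, keeping its memory from the first stage.

A *challenger* takes one side, knows the record, and may read at most $k$ variables in all. After some preliminary reading he either declines ($e=0$), or accepts ($e=1$) and plays the segment against the scheme. He may go on reading during play. He sees the line being played, but not the scheme's reads or coins. His *profit* is

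$$e\,(z-Y)\ \text{ as Min},\qquad e\,(Y-z)\ \text{ as Max}.$$

His *effort* is $w=e+(\text{number of variables he reads})$, so $w\le k+1$. An *informed* challenger is told $z$ at the outset. A *blind* one is not.

Fix a small number $\beta>0$, to be chosen in §7.

**Definition.** A scheme is *$\tau$-safe* if $\mathbf E[\text{profit}]\le\tau\,\mathbf Ew$ for every blind challenger. It is *openly $\tau$-safe* if $\mathbf E[\text{profit}]\le\tau\,\mathbf Ew+\beta$ for every informed challenger. We add "for records up to size $R$" when this holds in every segment of the span whose record has at most $R$ entries.

By averaging, it is enough to check deterministic challengers. We charge errors to effort because a game contains exponentially many segments, while an opponent can spend effort on only a few.

**Observation 1.** If $\mathbf E[\text{profit}]\le\tau\,\mathbf Ew+\xi$ for every blind challenger, where $\xi\ge0$, then the scheme is $(\tau+\xi)$-safe. Indeed, a deterministic blind challenger either declines at once and makes no profit, or always has $w\ge1$.

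**Observation 2.** A span of one ply has a scheme that is openly $0$-safe for all records and reads $b+1$ variables. It reads the root's move list and the $b$ tips to which it leads. It forecasts their maximum or minimum, according to who is on move, and if it is on move itself it chooses that tip. The challenger's profit is never positive.

## 4 Which variables to read

Let $x$ be a finite family of independent variables, each with a finite range and a distribution we can sample. A *$k$-test* is a function $e(x)\in\{0,1\}$ computed by adaptively reading at most $k$ of them.

**Search Lemma.** Let $A$ be a randomized procedure that reads at most $N$ variables and returns a number in $[0,1]$, and let $F(x)$ be its mean output on input $x$. Let $0<\theta\le1$. There is a randomized search that reads at most $M_0=O(k^3/\theta^4)$ variables of the actual input $x$ and returns an *opinion* $\mu\in[0,1]$ such that

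$$\big|\mathbf E\,[\,e(x)\,(F(x)-\mu)\,]\big|\le\theta\qquad\text{for every $k$-test } e. \tag{3}$$

The search runs $A$ on simulated inputs $(Nk/\theta)^{O(1)}$ times and does a polynomial amount of other work. The bound $M_0$ does not depend on $N$.

The proof is in Appendix B. The search repeatedly reads a variable of high *relevance*. The relevance of a variable is the mean square change in our expectation of $F$ on reading it, supposing that all but a random fraction $\gamma$ of the other variables have been read already. At $\gamma=1$ this is a squared analogue of the expected step size of [1], and at $\gamma=0$ of their large expansion limit. We use $\gamma$ of order $\theta/k$.

## 5 Stacking one search on another

Let $i<m<j$. Suppose we have an upper scheme $U$ for $[i,m]$ and a lower scheme $L$ for $[m,j]$. Consider a segment of span $[i,j]$ with record $\sigma$. Each of its lines $\ell$ of length $m$ is the root of a *lower segment*, which inherits its share of $\sigma$. Different lower segments have disjoint sets of variables. Call $\ell$ *marked* if its share of $\sigma$ is nonempty.

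Give each lower segment its own copy of $L$ with independent coins, and let $Z_\ell$ be that copy's forecast. It is computed when first needed and then stored. The *joined scheme* is as follows.

1. Compute $Z_\ell$ for every marked $\ell$.
2. Run $U$ on the plies from $i$ to $m$, using the $Z_\ell$ as tip values. Its record consists of the entries of $\sigma$ at depths less than $m$ and the values found in step 1, so it has at most $|\sigma|$ entries. Output the forecast $z$ of $U$.
3. To play, follow $U$ until a line $\ell^*$ of length $m$ is reached. Then follow the copy of $L$ at $\ell^*$.

**Joining Lemma.** Suppose that:

- $U$ is openly $\tau_1$-safe and $L$ is openly $\tau_2$-safe, both for records up to size $R$, where $\tau_1,\tau_2\ge0$ and $\tau_1(k+1)\le1$;
- $U$ never makes more than $Q$ reads in its two stages together;
- for each type $s$, the table $\nu_{m,s}$ is within total variation distance $\beta$ of the distribution of $L$'s forecast for root type $s$ and empty record.

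Then the joined scheme is $\tau$-safe for records up to size $R$, with

$$\tau=\tau_1+\tau_2+5\beta\,(R+Q+k+1).$$

**Proof.** Take a deterministic blind challenger $C$. We let him be Min; for Max, reverse the signs. His profit is

$$e\,(z-Z_{\ell^*})\ +\ \sum_{\ell}e\,\mathbf 1\{\ell^*=\ell\}\,(Z_\ell-Y). \tag{4}$$

*The first term.* Condition on the values found in step 1. The upper move lists and the unmarked $Z_\ell$ are independent, and each unmarked $Z_\ell$ is distributed within $\beta$ of its table.

Define a challenger $C'$ for the upper segment by simulating $C$ until he declines or depth $m$ is reached. Reads of upper move lists are passed on. When $C$ first reads inside the lower segment at $\ell$, the challenger $C'$ reads the tip $Z_\ell$. He then privately samples that segment's variables from their conditional distribution given $Z_\ell$, and answers $C$ from the sample. (For a tip value of probability zero, any distribution will do.) Since $U$ sees the lower segments only through the $Z_\ell$, this simulation is exact. The expected profit of $C'$ is thus the expectation of the first term of (4), and his effort $w'$ satisfies $\mathbf Ew'\le\mathbf Ew$.

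If the unmarked tips were drawn from the tables, the quantity $(\text{profit of }C')-\tau_1w'$ would have mean at most $\beta$. This quantity lies in $[-2,1]$. At most $Q+k+1$ tips are consulted, counting the one where play ends. Drawing each tip when it is first consulted, we can couple the true experiment with the table experiment so that they differ with probability at most $\beta(Q+k+1)$. Hence

$$\mathbf E\,[\,e\,(z-Z_{\ell^*})\,]\le\tau_1\mathbf Ew+\beta+3\beta(Q+k+1). \tag{5}$$

*The sum.* Fix $\ell$. Condition on all variables outside the lower segment at $\ell$, and on all coins except those of its copy of $L$. The run down to depth $m$ is now determined by $Z_\ell$ and by the answers to $C$'s reads in that segment. It therefore defines an *informed* challenger $C_\ell$ for the segment. He is told $Z_\ell$, simulates the run, and accepts exactly when $C$ accepts and play arrives at $\ell$. After that he plays as $C$ does. His profit is the $\ell$ term of (4). Let $w_\ell$ be his effort. Each read by $C$ belongs to at most one lower segment, and play arrives at no more than one, so $\sum_\ell w_\ell\le w$.

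Say that $\ell$ is *touched* if it is marked, or if during the run down to depth $m$ its tip is read by $U$, or one of its variables is read by $C$, or play arrives at it. Nothing in the segment is consulted before the first such event. So whether $\ell$ is touched is decided by the data on which we conditioned. If it is not touched, the $\ell$ term is zero. If it is, open safety bounds the conditional mean of the term by $\beta$ plus $\tau_2$ times the conditional mean of $w_\ell$. At most $R+Q+k+1$ lines are touched. The sum in (4) therefore has mean at most

$$\tau_2\,\mathbf Ew+\beta\,(R+Q+k+1). \tag{6}$$

Add (5) and (6), and apply Observation 1. QED.

## 6 A target that moves when examined. The "secret stop."

The joined scheme is not yet fit to be joined again. Its forecast reads about the product of what its two halves read. Also, it is safe only against blind challengers, whereas a forecast used by a higher search may be revealed by that search's moves.

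One might try to cure the first defect by applying the Search Lemma to the joined forecast. To stay safe after the result is revealed, we would then add the variables we have read to the record. But the joined scheme behaves differently on the new record, so its forecast is a new function, to which (3) no longer applies.

As a toy example, imagine that the variables are fair bits and that the forecast is always the first bit not in the record. No amount of searching catches up with it. Yet $1/2$ is a nearly fair price if we put a secret, uniformly random number of the first $T$ bits into the record. A challenger with $k\ll T$ reads is unlikely to see the bit that matters. The next lemma shows that a similar remedy always works.

**Publication Lemma.** There is a number $M=n^{O(1)}$, with $M\ge b+1$ and depending only on $k$, $b$ and $G$, for which the following holds. Let $J$ be $\tau$-safe for records up to size $R+M$. Then there is a scheme $J^*$ for the same span which is openly $(\tau+3/G)$-safe for records up to size $R$, and whose forecast reads at most $M$ variables.

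If the forecast of $J$ reads at most $N$ variables, then the forecast of $J^*$ uses $(nN\log(2/\beta))^{O(1)}$ simulated runs of it and a polynomial amount of other work. The playing stage of $J^*$ is one complete run of $J$.

### 6.1 The construction

Put

$$\rho=\frac1{3G(G+1)^2},\qquad \theta=\frac{\rho}{4G},\qquad \alpha=\frac\theta G,\qquad T=\lceil 2/\theta^2\rceil,\qquad M=TM_0+b+1,$$

where $M_0$ comes from the Search Lemma. For $y\in\Gamma$ let $\phi_y(u)=\max(0,\,1-G|u-y|)$. These functions sum to 1 on $[0,1]$.

Given a segment with record $\sigma$, a *draft* $\zeta\in\Gamma$ is produced as follows.

1. Set $\sigma_1=\sigma$ and $u_1=1/2$. Choose $t^*$ uniformly from $\{1,\dots,T\}$.
2. For $t=1,\dots,t^*-1$, perform round $t$:
   - Let $F_t(x)$ be the mean forecast of $J$ on input $x$ when it is given the record $\sigma_t$.
   - Apply the Search Lemma to $F_t$, in the segment with record $\sigma_t$, and get an opinion $\mu_t$.
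   - Add the variables just read to the record, giving $\sigma_{t+1}$.
   - Set $u_{t+1}=u_t+\alpha(\mu_t-u_t)$.
3. Let $\zeta=y$ with probability $\phi_y(u_{t^*})$.

A higher search may seek out rare forecasts, and rare drafts need not be accurate, so we suppress them. The scheme $J^*$ begins by *rehearsing*: it produces $O(\rho^{-2}\log(2G/\beta))$ drafts on independent simulated copies of the segment. Call a grid value *common* if it appears in at least a fraction $\rho$ of the rehearsals. Let $y^*$ be the most frequent value, which is certainly common.

Then $J^*$ produces a draft $\zeta$ on the actual variables. Its forecast $z$ is $\zeta$ if $\zeta$ is common, and $y^*$ otherwise.

To play, $J^*$ starts $J$ with fresh coins on the actual variables and the record $\sigma_{t^*}$. It lets $J$ compute its own forecast, which we call $Z$ and which is not announced. It then lets $J$ make the moves.

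### 6.2 Why it is safe

**Proof of the Publication Lemma.** The bounds on reads and work follow from the construction. The record passed to $J$ has at most $R+M$ entries.

Let $p(y)=\mathrm{Prob}(\zeta=y)$. We first show that for every $y\in\Gamma$ and every $k$-test $e$,

$$\big|\mathbf E\,[\,\mathbf 1\{\zeta=y\}\,e(x)\,(y-F_{t^*}(x))\,]\big|\ \le\ \frac{p(y)}G+2\theta. \tag{7}$$

Imagine that all $T$ rounds are performed, whatever the value of $t^*$. The expectation in (7) equals

$$\frac1T\sum_{t=1}^T\mathbf E\Big[\phi_y(u_t)\,e(x)\,\big\{(y-u_t)+(u_t-\mu_t)+(\mu_t-F_t(x))\big\}\Big].$$

The first bracket contributes at most $p(y)/G$ in absolute value, because $|y-u_t|\le1/G$ whenever $\phi_y(u_t)>0$.

For the third bracket, condition on the coins and answers of the rounds before $t$. This fixes $u_t$ and the function $F_t$, and $x$ is distributed as in the segment with record $\sigma_t$. By (3) the contribution is at most $\theta$ in absolute value.

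For the second bracket, let $\Psi(u)=\int_0^u\phi_y$. Then $0\le\Psi\le1/G$ on $[0,1]$. Since $\phi_y$ is $G$-Lipschitz and $|u_{t+1}-u_t|\le\alpha$,

$$\big|\Psi(u_{t+1})-\Psi(u_t)-\alpha\,\phi_y(u_t)(\mu_t-u_t)\big|\le G\alpha^2/2.$$

Summing over $t$ gives, for *every* sequence of opinions,

$$\Big|\frac1T\sum_{t=1}^T\phi_y(u_t)(\mu_t-u_t)\Big|\le\frac1{G\alpha T}+\frac{G\alpha}2\le\theta.$$

The factor $e(x)$ does not depend on $t$, so it comes outside this sum. This is where the secrecy of $t^*$ is used. The second bracket thus contributes at most $\theta$ in absolute value, and (7) follows.

Next, by Hoeffding's inequality, with probability at least $1-\beta$ every rehearsal frequency is within $\rho/2$ of its $p(y)$. The contrary event adds at most $\beta$ to any expected profit. So fix rehearsals with this accuracy. They are independent of the actual variables and the actual draft. Then:

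- each common $y$ has $p(y)\ge\rho/2$, so the right side of (7) is at most $2p(y)/G$;
- $p(y^*)\ge\frac1{G+1}-\frac\rho2\ge\frac1{2(G+1)}$;
- the values that are not common have total probability at most $\frac32\rho(G+1)=\frac1{2G(G+1)}\le p(y^*)/G$.

Take a deterministic informed challenger, again Min by symmetry. When he is told the forecast $y$, his decision to accept is a $k$-test $e_y(x)$. Call a common $y$ *active* unless he responds to it by declining at once. A common $y$ is forecast with probability at least $p(y)$, so

$$\sum_{y\text{ active}}p(y)\le\mathbf Ew. \tag{8}$$

Split his profit as $e(z-Z)+e(Z-Y)$.

In the first part, $e=e_z(x)$ does not depend on the fresh coins of $J$, so we may replace $Z$ by $F_{t^*}(x)$. Each active $y$ contributes at most $2p(y)/G$ through the event $\zeta=y$, by (7). The suppressed drafts contribute at most $p(y^*)/G$, and contribute nothing unless $y^*$ is active. By (8), the first part has mean at most $(3/G)\,\mathbf Ew$.

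For the second part, condition on $t^*$, on the coins and answers of the rounds before $t^*$, and on the rounding coin. Now $z$ is a constant, and the variables form the segment with record $\sigma_{t^*}$. In that segment our challenger is a blind challenger to $J$, with profit $e(Z-Y)$. By the safety of $J$, the second part has mean at most $\tau\,\mathbf Ew$.

Adding the two parts and averaging over the rehearsals completes the proof. QED.

## 7 Assembling the program: training and time analysis

**Proof of the Match Theorem.** We may assume $h\le d$, since otherwise $h=d$ and $\min(c,d)$ also satisfy (1).

*The splitting tree.* Split the span $[0,d]$ into an upper and a lower part, and split those in turn until only single plies remain. We want each path of this *splitting tree* to have at most $h$ steps, of which at most $c$ go to an upper part. The greatest length $D(c,h)$ for which this is possible satisfies

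$$D(c,h)=D(c-1,h-1)+D(c,h-1),\qquad D(0,h)=D(c,0)=1,$$

and by the same induction every smaller length is possible too. The solution is the left side of (1). So a suitable splitting tree exists, and the recurrence constructs it.

*The program.* A single ply gets the scheme of Observation 2. Any longer span gets the scheme obtained by joining the schemes of its two parts and applying the Publication Lemma. The program is the scheme for $[0,d]$, started with the empty record. A span at depth $g$ of the splitting tree is only ever given records of at most $gM$ entries. In particular no record has more than $dM$ entries.

*Reads.* Every span's forecast reads at most $M$ of its variables. Let $Q(I)$ bound the reads made in both stages by the scheme for span $I$, whose upper and lower parts are $I_1$ and $I_2$. Counting the forecast, the marked lines, the upper scheme and the lower scheme in turn,

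$$Q(I)\le M+dM^2+M\,Q(I_1)+Q(I_2).$$

Put $\Lambda=(d+2)M^2$. By induction, $Q(I)\le\lambda\Lambda^{a+1}$ when $I$ has length $\lambda$ and each path below it has at most $a$ upper steps. So $Q=d\Lambda^{c+1}$ bounds every $Q(I)$, and the program makes at most $dQ=n^{O(c)}$ expansions. None of these bounds depends on $\beta$, and we now set

$$\beta=\frac1{5G\,(dM+Q+k+1)}.$$

Then $1/\beta=n^{O(c)}$ and $\log(2/\beta)=n^{O(1)}$.

*Time.* A joined forecast calls one upper forecast and at most $(d+1)M$ lower ones, so it reads $n^{O(1)}$ variables. By the Publication Lemma, a span's forecast costs $n^{O(1)}$ forecasts for its two parts, plus polynomial overhead. Hence every forecast takes $n^{O(h)}$ steps. During a game each of the $2d-1$ spans is played once, and each calls for at most $dM+Q+2$ forecasts of its parts. Since $c\le h$, the whole game takes $n^{O(h)}$ steps.

*Training.* Each depth $m$ with $0<m<d$ is the point at which exactly one span is split. Let $[m,j]$ be the lower part of that span. Its segments and its scheme involve only tables at depths greater than $m$. We can therefore train in the order $m=d-1,\dots,1$.

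For each type $s$, run the forecast for $[m,j]$ on $O((G/\beta)^2\log(2Gd|S|/\delta))$ independent simulated segments with root type $s$ and empty record. Let $\nu_{m,s}$ be the empirical distribution of the results. Finally, let $v$ be the average of the same number of simulated forecasts for the whole game. The total time is $|S|\,n^{O(h)}\log(2|S|/\delta)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every table is within $\beta$ of the distribution it estimates, and $v$ is within $1/G$ of the mean forecast. Assume this from now on. Each table estimates the forecast *as defined by the deeper tables already chosen*, which is exactly what the Joining Lemma asks for. Sampling errors therefore do not compound.

*Safety.* We claim that the scheme for a span of length $\lambda$ at depth $g$ is openly $4(\lambda-1)/G$-safe for records up to size $gM$. For $\lambda=1$ this is Observation 2.

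For $\lambda>1$, apply the claim to the two parts, with $R=(g+1)M\le dM$. Their constants add up to $4(\lambda-2)/G$, and each is at most $1/(k+1)$ by the choice of $G$. The Joining Lemma adds at most $1/G$, by the choice of $\beta$. The Publication Lemma adds $3/G$ and lowers the record bound to $gM$. This proves the claim.

A $k$-searcher is a challenger for the whole game who ignores the forecast and always accepts. His effort is at most $k+1$, so his expected profit is at most $4(d-1)(k+1)/G+\beta$. Allow a further $1/G$ for the rounding of payoffs and $1/G$ for the estimate $v$. The total is at most

$$\frac{4(d-1)(k+1)+3}{G}\le\frac{4d(k+1)}G\le\epsilon.$$

The forecast does not depend on which side the program plays, so both halves of (2) hold with the same $v$. QED.

## 8 Conclusion: sound play without solving the game

On random trees with a modest number of observable types, protecting oneself against a bounded searcher is far cheaper than playing perfectly. The program that does it is built from the materials Baum and Smith recommended: trained distributions of future opinions, expansion by relevance, and searches that call smaller searches. Their assumed model of extra information is replaced by tables that describe the program's own later searches. The added ingredient is secrecy about how long it thought.

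We make no practical claim. Our proof gives $M=O(k^3G^{24}+b)$, and we have not tried to reduce the exponents. The guarantee is an average over the game model, and it needs subtrees to be independent given the types of their roots. It does not say that the program attains the equal-budget value $V(k,k)$ with each color separately.

The chief open question is whether $n^{O(\log d)}$ can be made polynomial. A smaller step would be to get polynomially many expansions and quasi-polynomial time at once. We also do not know how close to $k$ the program's own number of expansions can be brought.

## Appendix A: Two examples

Both games have $b=2$, $d\ge6$ and $O(d)$ types, and Max makes every move.

**The haystack.** One move at the root yields $1/2$ for certain. The other enters a full binary tree with $H=2^{d-1}$ leaves, each independently worth 1 with probability $2/H$ and otherwise 0.

Consider a program that makes at most $H/32$ expansions, chosen in any way, and selects the first move with the greatest expected minimax value given what it has seen. It sees at most $H/16$ leaves. The unseen ones include a 1 with probability at least $1-e^{-15/8}>1/2$, so it always enters the haystack. It then wins only if a leaf that it sees or lands on is a 1. This has probability at most $(H/16+1)(2/H)<1/4$. An opponent who never searches and takes the sure $1/2$ holds it to a match score below $3/4$.

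**The corridors.** Each move at the root enters a corridor. At a corridor node of depth less than $d-1$, one move continues the corridor. The other enters a full binary tree whose leaves are independently 0 or $1/4$. The two children of the last corridor node have the same payoff, a fair 0-1 coin, and the two corridors have independent coins.

A $2d$-searcher looks down both corridors and scores at least $3/4$ as Max. A program that makes its first move without expanding any node at depth $d-1$ scores at most $\frac12+\frac12\cdot\frac14=\frac58$ as Max, whatever function of the types it uses for evaluation. Its match score is at most $7/8$. A full width search that does reach this depth has exponential size.

## Appendix B: Proof of the Search Lemma

Put $\gamma=\theta/(8k)$. At any moment of the search, regard the variables already read as constants. Until step 4, expectations are over the unread variables and any auxiliary randomness.

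Let $B$ be a random set containing each unread variable independently with probability $1-\gamma$, and write $F_B=\mathbf E[F\mid x_B]$. For an unread variable $i$ define

$$\mathrm{Rel}(i)=\mathbf E\big[(F_{B\cup\{i\}}-F_{B\setminus\{i\}})^2\big],\qquad\text{and put}\qquad \Phi=\mathbf E\,[F_B^2]\in[0,1].$$

**1. Reading $i$ raises $\Phi$ by $\gamma\,\mathrm{Rel}(i)$ on average.** Before the read,

$$\Phi=(1-\gamma)\,\mathbf EF_{B\cup\{i\}}^2+\gamma\,\mathbf EF_{B\setminus\{i\}}^2.$$

The mean of its new value is $\mathbf EF_{B\cup\{i\}}^2$. The difference is $\gamma\,\mathrm{Rel}(i)$, because $F_{B\setminus\{i\}}$ is a conditional expectation of $F_{B\cup\{i\}}$.

**2. If every $\mathrm{Rel}(i)\le2\gamma^2$, then $|\mathbf E[e\,(F-\mathbf EF)]|\le3k\gamma$ for every $k$-test $e$.**

We may assume that $e$ reads only unread variables and never repeats a read. Let $e_B$ equal $e$ when all its reads fall in $B$, and 0 otherwise. For fixed $B$ this is a function of $x_B$, so $\mathbf E[e_B(F-F_B)]=0$. Also $e_B\ne e$ with probability at most $k\gamma$. Hence

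$$|\mathbf E[e\,(F-F_B)]|\le k\gamma. \tag{9}$$

Now use the hybrid argument of [14]. Let $x'$ be an independent copy of $x$. Let $x^t$ be $x$ with the first $t$ variables read by $e$ on input $x$ replaced by their values in $x'$. If $e$ makes fewer than $t$ reads, put $x^t=x^{t-1}$.

Conditional on the first $t$ answers received by $e$, the input $x^t$ has the original product distribution. In particular $x^k$ is independent of $e(x)$, so

$$\mathbf E[e(x)F_B(x^k)]=\mathbf Ee\cdot\mathbf EF.$$

Conditional on the first $t-1$ answers, the next variable $i$, if there is one, is fixed, and $x^t$ arises from $x^{t-1}$ by resampling it. Since $B$ is independent of these answers, the conditional mean square of $F_B(x^{t-1})-F_B(x^t)$ is $2(1-\gamma)\mathrm{Rel}(i)\le4\gamma^2$. Therefore

$$|\mathbf E[e\,(F_B-\mathbf EF)]|\le\sum_{t=1}^k\mathbf E\,|F_B(x^{t-1})-F_B(x^t)|\le2k\gamma.$$

Together with (9) this proves the assertion.

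**3. Relevances can be estimated.** Let $a,a'$ be independent values for variable $i$. Let $y,y'$ be random assignments to the other unread variables that agree on $B$ and are independent off $B$. Then

$$\mathrm{Rel}(i)=\tfrac12\,\mathbf E\big[(F(y,a)-F(y,a'))\,(F(y',a)-F(y',a'))\big], \tag{10}$$

as one sees by conditioning on $B$, $y_B$, $a$ and $a'$. Four runs of $A$ with independent coins thus give a bounded unbiased estimate. The simulated variables and their membership in $B$ are drawn only when $A$ asks for them.

By (10), $\mathrm{Rel}(i)\le\frac12\mathbf E|F(y,a)-F(y,a')|\le\frac12\mathrm{Prob}(A\text{ reads }i)$. So a variable with $\mathrm{Rel}(i)>2\gamma^2$ is read by a simulated run with probability more than $4\gamma^2$, and there are at most $N/(4\gamma^2)$ such variables.

Put $M_0=\lceil 8/(\gamma^3\theta)\rceil$ and $\kappa=\theta/(8M_0)$. A *survey* lists the unread variables consulted in a batch of simulated runs, and then estimates the relevance of each. By Hoeffding's inequality and a union bound, $(Nk/\theta)^{O(1)}$ runs suffice for the survey to be *accurate* with probability at least $1-\kappa$. By this we mean that it lists every variable with $\mathrm{Rel}(i)>2\gamma^2$, and that all its estimates are within $\gamma^2/2$.

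**4. The search.** Make a survey. If some estimate exceeds $3\gamma^2/2$, read that variable in the actual input and repeat. Stop when no estimate does, or when $M_0$ variables have been read. Return the average $\mu$ of $O(\theta^{-2})$ further simulated runs, so that $\mu$ differs from the current conditional mean of $F$ by at most $\theta/8$ on average.

A read that follows an accurate survey has relevance more than $\gamma^2$, and so raises $\Phi$ by at least $\gamma^3$ on average. No read lowers $\Phi$ on average. Since $0\le\Phi\le1$, the expected number of reads is at most $\gamma^{-3}+M_0\kappa$. The limit $M_0$ is therefore reached with probability at most $\theta/8+\kappa\le\theta/4$. Some survey is inaccurate with probability at most $M_0\kappa=\theta/8$.

Outside these two events, the search stops with every $\mathrm{Rel}(i)\le2\gamma^2$. Conditional on its coins and answers, the unread variables have their original distributions, so step 2 applies. For every $k$-test $e$ we conclude that

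$$|\mathbf E[e\,(F-\mu)]|\le3k\gamma+\frac\theta4+\frac\theta8+\frac\theta8<\theta.$$

QED.
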